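\documentclass[aps,prl,onecolumn,amsmath]{revtex4}
\usepackage{amssymb}

\begin{document}
\title{Subextensive noise action between soliton patterns\\
in a long nonlinear Schr\"odinger channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the minimal action $S$ that governs the small-noise conditional probability for the nonlinear Schr\"odinger equation with additive white noise of unrestricted bandwidth. Let $X$ and $Y$ be patterns of $N$ solitons in the same well-separated time slots, with arbitrary phases and amplitudes in $[1,2]$, and let the line length $L$ exceed a large fixed power of $N$. For anomalous dispersion we prove that $\sqrt{LS}=\big|\|X\|-\|Y\|\big|+O(N^{1/6}\ln^{1/2}L)$. For polynomial $L$, only the total energy therefore contributes to $LS$ at order $N$, and the probability does not factorize over pulses. For patterns of equal energy whose sums of cubed amplitudes differ by at least $N$, we also prove that $LS\ge cN$ if the dispersion is normal or the peak power stays bounded.
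\end{abstract}

\maketitle

The nonlinear Schr\"odinger equation (NLSE) with additive noise is the basic model of an amplified optical fibre, and its conditional probability $P[Y|X]$ determines the error rates of the line. Terekhov, Vergeles and Turitsyn \cite{TVT} wrote $P[Y|X]$ as a path integral, dominated at small noise by the trajectory of least action. They evaluated it to first order in the nonlinearity and found that, for non-overlapping pulses, it is a product of one-pulse probabilities. Other calculations treat zero dispersion \cite{TDYT}, a single soliton \cite{FKLT}, small nonlinearity or dispersion \cite{TRT,RG}, and Gaussian fluctuations of the scattering data \cite{KM}. The closest rigorous work is that of Debussche and Gautier \cite{DG}, who bound the action for one soliton from below by energy inequalities and from above by modulated solitons. For two patterns of $N$ pulses with the same energy, these two methods leave the whole range between $0$ and order $N/L$ open. The product law points to the upper end, and so does the conservation of every soliton amplitude by the noiseless equation \cite{ZS}, on which eigenvalue communication rests \cite{HN}. Here we show that in a sufficiently long line the action is at most of order $N^{1/3}\ln L/L$. We know of no earlier subextensive bound.

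We proceed as follows. First we state the estimate of the action. Then we show that the field at a synchronized collision of solitons depends stably on a certain Blaschke product, and that auxiliary solitons of small total energy make the products of two different patterns almost equal. The noise can therefore exchange one spectrum for the other during the collision, and we construct the full trajectory that does so. Finally we prove lower bounds, which show that both anomalous dispersion and a high peak are necessary, and give an example.

Consider the NLSE on the whole time axis, in soliton units:
\begin{equation}\label{nlse}
\partial_z\psi=i\partial_t^2\psi+2i\sigma|\psi|^2\psi+\eta\,,\qquad 0\le z\le L\,.
\end{equation}
Here $\sigma=1$ for anomalous and $\sigma=-1$ for normal dispersion, and $\eta$ is white noise of intensity $Q$. By a path we mean a continuous, piecewise $C^1$ function of $z$ with values in the Schwartz class. We write $\eta[\psi]$ for the forcing that the path requires in Eq.~(\ref{nlse}), and $\|\cdot\|$ for the $L^2$ norm. The action and its minimal value are
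\begin{equation}
S[\psi]=\int_0^L\|\eta[\psi]\|^2dz\,,\qquad
S_L(X,Y)=\inf_{\psi(0)=X,\ \psi(L)=Y}S[\psi]\,.
\end{equation}
The quantity $S_L$ is the exponent in the small-noise formula $P[Y|X]\sim e^{-S_L/Q}$ of Ref.~\cite{TVT}, and our theorems concern this exponent. Since $\big|\partial_z\|\psi\|\big|\le\|\eta\|$, one always has the energy bound (cf.~\cite{DG})
\begin{equation}\label{energy}
L\,S_L(X,Y)\ge\big(\|X\|-\|Y\|\big)^2 .
\end{equation}

We take the transmitted and received signals to be
\begin{equation}\label{patterns}
X(t)=\sum_{j=1}^N \frac{a_je^{i\phi_j}}{\cosh a_j(t-jT)}\,,\qquad
Y(t)=\sum_{j=1}^N \frac{b_je^{i\tilde\phi_j}}{\cosh b_j(t-jT)}\,,\qquad a_j,b_j\in[1,2]\,,
\end{equation}
with arbitrary phases. The parameters satisfy
\begin{equation}\label{range}
N\ge2\,,\qquad L\ge N^{C_0},\qquad 20\ln L\le T\le L^{1/4},
\end{equation}
where $C_0$ is a sufficiently large absolute constant. The letters $C$ and $c$ denote positive absolute constants.

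\medskip
\noindent{\bf Theorem 1.} {\it Let $\sigma=1$. For all patterns (\ref{patterns}) in the range (\ref{range}),}
\begin{equation}\label{main}
0\le\sqrt{L\,S_L(X,Y)}-\big|\|X\|-\|Y\|\big|\le C\,N^{1/6}(\ln L)^{1/2}.
\end{equation}

The norms $\|X\|$ and $\|Y\|$ are of order $N^{1/2}$. Thus, whenever $\ln L\ll N^{2/3}$, the bound (\ref{energy}) is attained up to $o(N)$ for every pair of patterns.

Only the upper bound needs a proof, and we set $\sigma=1$ until that proof is complete. The letter $K$ stands for any positive quantity bounded by a fixed power of $N\ln L$, with an exponent independent of $C_0$. It may change from line to line. Finitely many such quantities occur, so we choose $C_0$ large enough that all of them obey $K\le L^{0.01}$.

We start with three elementary ways of building paths. The first is the modulated soliton
\begin{equation}
u=\rho\,e^{i(\theta+kx+qx^2)},\qquad \rho=\frac{a}{\cosh ax}\,,\qquad x=t-\tau\,,\qquad \tau'=2k\,,\qquad\theta'=a^2+k^2,
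\end{equation}
where $a,k,q$ are functions of $z$ and the prime is $d/dz$. Substitution in Eq.~(\ref{nlse}) gives
\begin{equation}\label{mod}
\eta[u]=\Big[\Big(\frac{a'}{a}+4q\Big)\frac{x\,\partial_x\rho}{\rho}+\frac{a'}{a}+2q+ik'x+i(q'+4q^2)x^2\Big]u\,.
\end{equation}
In particular,
\begin{equation}\label{mod0}
\|\eta[u]\|^2\le C\,(a'^2+k'^2)/a\qquad\text{if } q\equiv0\,.
\end{equation}

The second is a sum of at most $K$ such solitons, with amplitudes at most $K$, possibly multiplied by factors in $[0,1]$. Suppose that
\begin{equation}\label{sep}
\min(a_j,a_l)\,|\tau_j-\tau_l|\ge10\ln L\qquad (j\ne l)\,.
\end{equation}
Then $|u_ju_l|\le KL^{-10}$, so $\|\eta[\sum u_j]-\sum\eta[u_j]\|\le KL^{-10}$. If the amplitudes are at least $1/2$, the overlap integrals are also at most $KL^{-5}$.

The third is the linear interpolation $\psi$ from a path $u$ to a path $v$ over a distance $\epsilon$. If $|u|,|v|\le K$, then
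\begin{equation}\label{glue}
\|\eta[\psi]\|\le\|\eta[u]\|+\|\eta[v]\|+(\epsilon^{-1}+K)\|u-v\|\,.
\end{equation}

Now we turn to synchronized collisions. Take distinct points $\zeta_j=k_j+ia_j$, $j=1,\dots,n$, in the upper half-plane, and put $p_j=a_j+ik_j$. The corresponding synchronized solution is the $n$-soliton solution \cite{ZS,ADM}
\begin{equation}\label{nsol}
U(z,t)=\sum_{j,l}(M^{-1})_{jl}\,e_l\,,\qquad M_{jl}=\frac{1+e_j\bar e_l}{p_j+\bar p_l}\,,\qquad e_j=e^{p_jt+ip_j^2z}.
\end{equation}
We associate with it a Blaschke product and an energy,
\begin{equation}
B(\xi)=\prod_j\frac{\xi-\zeta_j}{\xi-\bar\zeta_j}\,,\qquad m(B)=2\sum_j{\rm Im}\,\zeta_j\,.
\end{equation}
These solutions have the highest peak that their spectrum allows \cite{Gir}. Gkogkou, Mazzuca and McLaughlin \cite{GMM} proved that, for a broad class of random spectra, the rescaled peak converges locally to the rogue wave of infinite order \cite{BLM}. This loss of memory at the collision is the starting point of our construction. Local convergence is not enough here, because a cheap switch between two solutions needs agreement on the whole line to better than $L^{-1/2}$.

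Let $\Gamma$ be the positive definite matrix with entries $1/(p_j+\bar p_l)$, and define
\[
A=\Gamma^{-1/2}{\rm diag}(p_j)\,\Gamma^{1/2},\qquad g=\Gamma^{-1/2}(1,\dots,1)^{\sf T},\qquad E=e^{tA+izA^2}.
\]
Then $A+A^*=gg^*$, hence $|g|^2=m(B)$. Also $M=\Gamma^{1/2}(1+EE^*)\Gamma^{1/2}$, so
\begin{equation}\label{matrix}
U=g^*(1+EE^*)^{-1}Eg=g^*(E^{-1}+E^*)^{-1}g\,,\qquad |U|\le m(B)/2=U(0,0)\,.
\end{equation}
One can check directly that $\eta[U]=0$. Put $G=(1+EE^*)^{-1}$, $h=Eg$, $U_l=g^*GA^lh$ and $r_l=h^*GA^lh$. The relation $A+A^*=gg^*$ gives
\[
\partial_tU_l=U_{l+1}-Ur_l\,,\quad r_1+\bar r_1=|U|^2+r_0^2\,,\quad\partial_tr_0=|U|^2,\quad -i\partial_zU=U_2-U_1r_0+U\bar r_1\,,
\]
and these identities combine into the noiseless equation. For functions of real $\xi$ we write $\|\cdot\|_{2,\infty}$ for the sum of the $L^2$ and $L^\infty$ norms.

\medskip
\noindent{\bf Lemma 1.} {\it For every finite Blaschke product, $\|1-B\|^2=2\pi m(B)$. If $U$ and $\tilde U$ are synchronized solutions with at most $n$ solitons and energy at most $m$, where $m\ge1$, then}
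\begin{equation}\label{stab}
\|U(0,\cdot)-\tilde U(0,\cdot)\|\le C\sqrt{nm}\;\|B-\tilde B\|_{2,\infty}\,.
\end{equation}

To prove this, let $f(s)=g^*e^{-sA}g$ for $s\ge0$. The determinant formula for a rank-one perturbation gives
\begin{equation}\label{fourier}
\int_0^\infty f(s)e^{i\xi s}ds=g^*(A-i\xi)^{-1}g=1-\frac{\det(-A^*-i\xi)}{\det(A-i\xi)}=1-B(\xi)\,.
\end{equation}
Define maps $V,W$ from $\mathbb C^n$ to $L^2(0,\infty)$ by $(Vv)(x)=g^*e^{-xA}v$ and $(Wv)(x)=g^*e^{-xA^*}v$. They are isometries, since $|g^*e^{-xA}v|^2=-\partial_x|e^{-xA}v|^2$, and likewise for $A^*$. Hence $\|f\|^2=|g|^2$. This proves the first assertion for distinct zeros, and the general case follows by continuity.

Let $f_s=f(s+\cdot)$, and let $H_s=Ve^{-sA}W^*$, which is the Hankel operator with kernel $f(s+x+x')$. It is a contraction, and
\[
\int_0^\infty\|f_s\|^2ds=\|H_0\|_{\rm HS}^2\le n\,.
\]
At $z=0$ and $t=-s$ we have $E=e^{-sA}$, $VEg=f_s$ and $WE^*g=\bar f_s$. Inserting $G=1-EE^*G$ in Eq.~(\ref{matrix}), we obtain the Marchenko form
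\begin{equation}
U(0,-s)=f(s)-\int_0^\infty f_s\cdot J(H_s)f_s\,dx\,,\qquad J(H)=H^*(1+HH^*)^{-1}.
\end{equation}
For contractions, $\|J(H)\|\le1$ and $\|J(H)-J(\tilde H)\|\le3\|H-\tilde H\|$. A Hankel operator is a compression of a convolution composed with a reflection, so Eq.~(\ref{fourier}) gives $\|H_s-\tilde H_s\|\le\|B-\tilde B\|_\infty$. Therefore
\[
|U-\tilde U|(0,-s)\le|f-\tilde f|(s)+\|f-\tilde f\|\big(\|f_s\|+\|\tilde f_s\|\big)+3\sqrt m\,\|B-\tilde B\|_\infty\|f_s\|\,.
\]
Taking the $L^2$ norm in $s$ and using Plancherel's theorem gives the bound (\ref{stab}) on the half-line $t<0$. The second form in Eq.~(\ref{matrix}) shows that $U(0,t)=\overline{U(0,-t)}$, which completes the proof of Lemma 1.

The bound (\ref{stab}) involves $B$ only on the real axis, where two products with very different zeros can be close. The classical example is the Douglas--Rudin theorem, by which any unimodular function is uniformly approximated by quotients of Blaschke products \cite{DR}. We need a version that controls the energy. We obtain it by placing zeros along a contour, a familiar device in the theory of Carleson contours \cite{Gar}. Let $B_a$ and $B_b$ be the products with zeros $ia_j$ and $ib_j$, $j=1,\dots,N$. Call a finite Blaschke product \emph{admissible} if it has at most $K$ zeros, all with $|\zeta|\le K$ and ${\rm Im}\,\zeta\ge1/K$.

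\medskip
\noindent{\bf Lemma 2.} {\it Let $a_j,b_j\in[1/2,4]$ and $\sum a_j=\sum b_j$. There are admissible products $\Theta_a,\Theta_b$ such that}
\begin{equation}\label{cat}
m(\Theta_a),\ m(\Theta_b)\le CN^{1/3}\ln L\,,\qquad\|B_a\Theta_a-B_b\Theta_b\|_{2,\infty}\le KL^{-2}.
\end{equation}

For the proof, let $\mathcal C$ be the boundary of the rectangle $|{\rm Re}\,\zeta|\le R$, $y\le{\rm Im}\,\zeta\le R$, where $R=8N^{1/3}$ and $y=1/(4N)$. It encloses all the points $ib_j$. On the bottom side, each factor of $B_a$ and $B_b$ has modulus $e^{-O(y)}$. On the other sides $|\zeta|\ge R$, and
\[
\ln\frac{\zeta-ia}{\zeta+ia}=-\frac{2ia}{\zeta}+O(R^{-3})\,.
\]
The leading terms cancel in $\ln(B_a/B_b)$, because $\sum a_j=\sum b_j$. Since $Ny$ and $NR^{-3}$ are bounded, $|B_a/B_b|\le C$ on all of $\mathcal C$.

Choose points $\omega_l\in\mathcal C$ with spacing about $y$ on the bottom, spacing $R$ on the top, and heights $y,\frac32y,\frac94y,\dots$ on the vertical sides, so that every $\zeta\in\mathcal C$ satisfies $|\zeta-\omega_l|\le\frac12{\rm Im}\,\omega_l$ for some $l$. These points obey $\sum{\rm Im}\,\omega_l\le CR$. Put
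\begin{equation}
\Theta_a(\zeta)=\prod_l\Big(\frac{\zeta-\omega_l}{\zeta-\bar\omega_l}\Big)^{\lceil2\log_2L\rceil},\qquad \Phi=\frac{\Theta_aB_a}{B_b}\,.
\end{equation}
The product $\Theta_a$ is admissible and has the required energy. Moreover $|\Theta_a|\le L^{-2}$ on $\mathcal C$, so $|\Phi|\le CL^{-2}$ there.

Let $\Phi_-$ be the sum of the principal parts of $\Phi$ at its poles in the upper half-plane. For real $\xi$,
\[
\Phi_-(\xi)=\frac1{2\pi i}\oint_{\mathcal C}\frac{\Phi(\zeta)\,d\zeta}{\xi-\zeta}\,,\qquad\text{hence}\qquad|\Phi_-|+|\partial_\xi\Phi_-|\le\frac{KL^{-2}}{1+|\xi|}\,.
\]
The rational function $\Phi_+=\Phi-\Phi_-$ has no poles in the closed upper half-plane and equals $1$ at infinity. We define $\Theta_b$ as the Blaschke product formed from its zeros in that half-plane.

On the real axis $|\Phi|=1$ and $|\Phi_-|\le1/2$. By the argument principle, $\Theta_b$ has as many zeros as $\Theta_a$. The functions $\partial_\zeta\Phi_+$ and $\zeta(\Phi_+-1)$ are bounded by $K$ on the axis, and therefore in the half-plane. As $|\Phi_+|\ge1/2$ on the axis, every zero has ${\rm Im}\,\zeta\ge1/K$ and $|\zeta|\le K$. Thus $\Theta_b$ is admissible.

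The function $\ln(\Phi_+/\Theta_b)$ is analytic in the closed half-plane and is $O(1/\zeta)$ at infinity. On the axis its real part is $\ln|1-\Phi_-/\Phi|$, whose Sobolev $H^1$ norm is at most $KL^{-2}$. Its imaginary part is the Hilbert transform of the real part and has the same norm. Hence $\|\Theta_b-\Phi\|_{2,\infty}\le KL^{-2}$, and multiplication by $B_b$ gives the last bound in Eq.~(\ref{cat}). That bound and the identity $\|1-B\|^2=2\pi m(B)$ give $m(\Theta_b)\le m(\Theta_a)+1$. Lemma 2 is proved.

The zeros of $\Theta_a$ describe auxiliary solitons. Next we let the noise create them and steer the whole configuration into the collision. Set $\Delta=L^{-0.55}$.

\medskip
\noindent{\bf Lemma 3.} {\it Let $X$ have the form (\ref{patterns}) with amplitudes $a_j\in[1/2,4]$. Let $\Theta$ be admissible, and let $L/K\le D\le L$. There is a synchronized solution $U$, with an admissible product $B$, such that}
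\begin{equation}\label{steer}
\|B-B_a\Theta\|_{2,\infty}\le K\Delta\,,
\end{equation}
{\it and there is a path on $[-3D,0]$ which starts at $X$, coincides with $U$ on $[-1,0]$, and has action at most $C(m(\Theta)+1)/D$.}
\medskip

To define $U$, we shift the zeros of $B_a\Theta$ horizontally. The zero $ia_j$ receives the real part $k_j=-j\Delta$. The zeros of $\Theta$ receive real parts that are distinct multiples of $\Delta$, of modulus at least $10N\Delta$. This can be done with shifts of at most $K\Delta$, which gives Eq.~(\ref{steer}). Note that $\Delta D\ge L^{0.44}$.

We first show that $U$ has separated into solitons before the collision:
\begin{equation}\label{split}
\Big\|U-\sum_ju_j^0\Big\|\le L^{-10}\qquad\text{for }-D\le z\le-D+1\,.
\end{equation}
Here $u_j^0$ is an exact soliton with amplitude $a_j$, frequency $k_j$ and centre $\tau^0_j=2k_jz+s_j$, where $|s_j|\le K$. The index $j$ now runs over all zeros of $B$.

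For nonzero vectors $v_j=(v_j^+,v_j^-)$, consider the expression
\[
\sum_{j,l}\bar v_j^-(M^{-1})_{jl}\,v_l^+\,,\qquad M_{jl}=\frac{v_j^+\bar v_l^++v_j^-\bar v_l^-}{p_j+\bar p_l}\,.
\]
It equals $U$ when $v_j=(e_j,1)$, and it is unchanged when any $v_j$ is rescaled. For unit vectors, $M$ is bounded below by the least eigenvalue of $\Gamma$. That eigenvalue is at least $e^{-K}$, because ${\rm tr}\,\Gamma\le K$ and, by Cauchy's formula,
\[
\det\Gamma=\prod_j(2a_j)^{-1}\prod_{j<l}|\lambda_{jl}|^2,\qquad \lambda_{jl}=\frac{p_j-p_l}{p_j+\bar p_l}\,,\qquad \Delta/K\le|\lambda_{jl}|\le1\,.
\]
The expression is therefore a Lipschitz function of the unit vectors, with constant $e^K$.

Consider the interval of $t$ on which $2k_jz$ is the nearest of the points $2k_lz$. For $l\ne j$ we have $|t-2k_lz|\ge\Delta D/2$ there. Up to a phase, the normalized $v_l$ is within $2e^{-a_l|t-2k_lz|}$ of $(1,0)$ or of $(0,1)$, according to the sign of $k_l-k_j$. Replace it by that vector and eliminate the index $l$ by a Schur complement. If $v_l=(0,1)$, this leaves an expression of the same form with each remaining $v_i^-$ multiplied by $\lambda_{il}$. If $v_l=(1,0)$, it multiplies $v_i^+$ instead. After all eliminations a one-soliton solution $u_j^0$ remains, with $|s_j|\le K$. On this interval both $|U-u_j^0|$ and $\sum_{l\ne j}|u_l^0|$ are at most $e^K\sum_{l\ne j}e^{-a_l|t-2k_lz|}$. Integration proves Eq.~(\ref{split}).

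On $[-3D,-D]$ we connect $X$ to $\sum u_j^0$ by modulated solitons with $q=0$. As in the Gordon--Haus and Gordon--Mollenauer effects \cite{GH,GM}, positions are controlled through frequencies and phases through amplitudes. Let $\chi(z)$ increase smoothly from $0$ to $1$, be constant near both ends, and satisfy $D|\chi'|+D^2|\chi''|\le C$. For the $N$ solitons of the pattern, take
\[
\tau(z)=(1-\chi)\,jT+\chi\,\tau_j^0(z)\,,\qquad k=\tau'/2\,,\qquad a(z)^2=a_j^2+\vartheta_j\chi'\,.
\]
The constant $\vartheta_j\in[0,2\pi)$ adds $\vartheta_j$ to the final phase, so it can be chosen to match $u_j^0$ at $z=-D$. We have $|k'|\le K\Delta/D$ and $|a'|\le C/D^2$. By Eq.~(\ref{mod0}), the forcing of each of these solitons has squared space-time norm at most $K\Delta^2/D$.

Each auxiliary soliton keeps the frequency $k_j$ and the centre $\tau_j^0(z)$. Its initial phase is free, and we choose it to match $u_j^0$ at $z=-D$. On $[-3D,-2D]$ we take $s(z)u$, where $u$ is an exact soliton of amplitude $a_0=L^{-0.4}$. The factor $s$ rises linearly from $0$ to $1$ over the distance $a_0^{-2}\le D$ and then stays equal to $1$. The forcing is $s'u+2i(s-s^3)|u|^2u$, with squared space-time norm at most $Ca_0^3=CL^{-1.2}$. On $[-2D,-D]$ we let $\sqrt a$ grow linearly from $\sqrt{a_0}$ to $\sqrt{a_j}$. By Eq.~(\ref{mod0}), this costs at most $Ca_j/D$.

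Condition (\ref{sep}) holds throughout. The solitons of the pattern keep their order, with gaps of at least $T$, and stay in $|t|\le7N\Delta D$. The auxiliary ones stay in $|t|\ge19N\Delta D$, with gaps of at least $\Delta D$, and $a_0\Delta D\ge L^{0.04}$. Each forcing term is bounded by its soliton envelope times a polynomial in $x$, so the cross terms in $\|\sum\eta[u_j]\|^2$ are at most $KL^{-5}$. The costs therefore add up to at most $C(m(\Theta)+1)/D$.

On $[-D,-D+1]$ we interpolate from $\sum u_j^0$ to $U$. By Eqs.~(\ref{glue}) and (\ref{split}), this costs at most $KL^{-20}$. After that we follow $U$ at no cost. Lemma 3 is proved.

The map $\psi(z,t)\to\bar\psi(-z,t)$ preserves the action. It takes patterns to patterns, and synchronized solutions to synchronized solutions with $\zeta_j\to-\bar\zeta_j$. Hence Lemma 3 also holds for a path on $[0,3D]$ that leaves a collision and ends at a prescribed pattern.

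We can now prove Theorem 1. Put $d=\big|\|X\|-\|Y\|\big|+1$ and $d_0=C(N^{1/3}\ln L)^{1/2}$. Divide the line into two parts of lengths $L_1=Ld/(d+d_0)$ and $L_0=Ld_0/(d+d_0)$. Both are at least $L/K$.

On the first part we adjust the energy. Give the solitons of $X$ the amplitudes $a_js(z)^2$, with $k=0$ and $q=-s'/(2s)$. Here $s$ moves monotonically from $1$ to $s_*=(\sum b_j/\sum a_j)^{1/2}$. We take $s$ linear, except that it is rounded off over a distance $L^{0.9}$ at each end so that $s'=0$ at the endpoints. Then
\[
|s'|\le(1+L^{-0.05})\,|s_*-1|/L_1\,,\qquad |s''|\le KL^{-1.9}.
\]
The chirp cancels the first term of Eq.~(\ref{mod}), so $\eta=(s'/s)\psi$ up to an error of norm $KL^{-1.9}$. Up to errors $KL^{-5}$, we have $\|\psi\|=s\|X\|$ and $s_*\|X\|=\|Y\|$. Hence $\|\eta\|\le d/L_1$, and this part costs at most $d^2/L_1$. It ends at an unchirped pattern whose amplitudes lie in $[1/2,4]$ and have the sum $\sum b_j$.

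On the second part we apply Lemma 2 to this pattern and $Y$. We then apply Lemma 3 and its reversed form, with $D=L_0/6$ and with the origin of $z$ in the middle of this part. We obtain an incoming solution $U$ and an outgoing solution $\tilde U$ whose Blaschke products differ by at most $K\Delta$. Lemma 1 gives $\|U-\tilde U\|\le K\Delta$ at $z=0$. Let $m\le K$ be the larger of their energies. Both solutions are bounded by $m/2$, so $\partial_z\|U-\tilde U\|\le Cm^2\|U-\tilde U\|$, and they remain within $K\Delta$ of each other on $[0,m^{-2}]$. We interpolate from $U$ to $\tilde U$ on that interval. By Eq.~(\ref{glue}), this exchange of the whole spectrum costs at most $K\Delta^2\le1/L$. The second part thus costs at most $d_0^2/L_0$, provided that the constant in $d_0$ is large enough. Altogether,
\begin{equation}
S_L(X,Y)\le\frac{d^2}{L_1}+\frac{d_0^2}{L_0}=\frac{(d+d_0)^2}{L}\,,
\end{equation}
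which proves Theorem 1.

This trajectory uses anomalous dispersion and passes through a peak of height at least $N$. Our second result shows that anomalous dispersion and an unbounded peak are both necessary.

\medskip
\noindent{\bf Theorem 2.} {\it Let the patterns (\ref{patterns}) be in the range (\ref{range}), with $\sum a_j=\sum b_j$ and $\big|\sum a_j^3-\sum b_j^3\big|\ge N$. Every path from $X$ to $Y$ satisfies}
\begin{align}
L\,S[\psi]&\ge cN&&\text{if }\sigma=-1\,,\label{normal}\\
L\,S[\psi]&\ge cN/\mathcal A^4&&\text{if }\sigma=1\text{ and }\sup_{z,t}|\psi|\le\mathcal A\,,\text{ where }1\le\mathcal A\le N\,.\label{peak}
\end{align}

The proof uses the logarithm of the transmission coefficient at an imaginary spectral parameter. Its conservation and the identities for its gradient are standard \cite{ZS,HKV}. We recall them, and then bound the gradient without assuming that the energy is small. From now on the prime is $d/dt$. For $\kappa>0$, let $\alpha$ and $\beta$ solve
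\begin{equation}\label{ric}
\alpha'=-\kappa\alpha+\psi+\sigma\bar\psi\alpha^2,\quad\alpha(-\infty)=0\,;\qquad
-\beta'=-\kappa\beta+\bar\psi+\sigma\psi\beta^2,\quad\beta(+\infty)=0\,.
\end{equation}
In the cases used below $|\alpha|,|\beta|<1$, so these solutions are global and decay at both ends. Put
\[
F[\psi]=\int\bar\psi\alpha\,dt\,,\qquad(\mu,\nu,w)=\frac{(\beta,\ \alpha,\ 1+\sigma\alpha\beta)}{1-\sigma\alpha\beta}\,.
\]
Differentiation gives $\mu'=\kappa\mu-\bar\psi w$, $\nu'=-\kappa\nu+\psi w$ and $w'=2\sigma(\psi\mu-\bar\psi\nu)$. For a variation of $\psi$, the linearized Eq.~(\ref{ric}) gives $(\mu\,\delta\alpha)'=-\bar\psi\,\delta\alpha+\mu(\delta\psi+\sigma\alpha^2\delta\bar\psi)$. Hence
\begin{equation}\label{grad}
\delta F=\int(\mu\,\delta\psi+\nu\,\delta\bar\psi)\,dt\,.
\end{equation}
For $\delta\psi=i\psi''+2i\sigma|\psi|^2\psi$, two integrations by parts reduce this to $\frac i2\sigma\kappa^2\int w'dt=0$. Thus only the forcing changes $F$.

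Let $\sigma=-1$. Then $(|\alpha|^2)'=-2\kappa|\alpha|^2+2(1-|\alpha|^2)\,{\rm Re}(\bar\alpha\psi)$, so $|\alpha|<1$. Dividing by $(1-|\alpha|^2)^2$ makes the left side a total derivative. Integration and the Cauchy--Schwarz inequality then give
\[
\Big\|\frac{\alpha}{1-|\alpha|^2}\Big\|\le\frac{\|\psi\|}{\kappa}\,,
\]
and the same holds for $\beta$. In addition,
\[
|\mu|+|\nu|\le\frac{|\alpha|+|\beta|}{1-|\alpha\beta|}\le\frac{|\alpha|}{1-|\alpha|^2}+\frac{|\beta|}{1-|\beta|^2}\,.
\]
Now let $|\psi|\le\kappa/4$, with either sign of $\sigma$. Then Eq.~(\ref{ric}) keeps $|\alpha|,|\beta|\le1/2$, and it gives $\|\alpha\|,\|\beta\|\le5\|\psi\|/(4\kappa)$. In both cases Eq.~(\ref{grad}) yields
\begin{equation}\label{lip}
|\partial_zF|\le4\,\|\psi\|\,\|\eta\|/\kappa\,.
\end{equation}

It remains to evaluate $F$ at the endpoints. A pattern and its first three derivatives are $O(1)$ in $L^\infty$ and $O(\sqrt N)$ in $L^2$. For $12\le\kappa\le K$, iteration of $\alpha=(\kappa+\partial_t)^{-1}(X+\sigma\bar X\alpha^2)$ gives
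\[
\alpha=\frac X\kappa-\frac{X'}{\kappa^2}+\frac{X''+\sigma|X|^2X}{\kappa^3}+O_{L^2}\Big(\frac{\sqrt N}{\kappa^4}\Big)\,.
\]
The overlaps of different pulses contribute at most $KL^{-5}$, so
\begin{equation}
{\rm Re}\,F[X]=\frac2\kappa\sum_ja_j-\frac{2-4\sigma}{3\kappa^3}\sum_ja_j^3+O\Big(\frac N{\kappa^4}\Big)\,,
\end{equation}
and likewise for $Y$. Choose $\kappa=C$ if $\sigma=-1$ and $\kappa=C\mathcal A$ if $\sigma=1$, with $C$ large. Then $|F[X]-F[Y]|\ge N/(2\kappa^3)$. Along the path, $\|\psi\|\le3\sqrt N+\sqrt{LS}$. Integrating Eq.~(\ref{lip}), we get
\[
\frac{N}{8\kappa^2}\le\big(3\sqrt N+\sqrt{LS}\,\big)\sqrt{LS}\,.
\]
Hence $LS\ge cN/\kappa^4$, which proves Theorem 2.

Let us illustrate the two theorems. Take $N$ even, $L=N^{C_0}$ and $T=20\ln L$. Let all transmitted amplitudes be $3/2$, and let the received amplitudes alternate between $1$ and $2$. The energies agree, and the sums of cubes differ by $9N/8$. Suppose that the conditional probability were the product of the exact one-pulse probabilities. Equation (\ref{energy}), applied to each pulse, would then give
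\[
L\,S_L\ge2\sum_j\big(\sqrt{a_j}-\sqrt{b_j}\big)^2>0.08\,N\,.
\]
Theorem 1 gives instead
\begin{equation}\label{example}
L\,S_L\le CN^{1/3}\ln N\,.
\end{equation}
By Eq.~(\ref{peak}), every path with an action this small, and so every nearly optimal path, reaches the amplitude $cN^{1/6}(\ln N)^{-1/4}$. No family of trial trajectories with bounded power can reproduce the exponent. If the sign of the dispersion is reversed, Eq.~(\ref{normal}) shows that the same pair of signals has $LS_L\ge cN$.

We do not prove that $N^{1/3}$ is the true order in Eq.~(\ref{example}). It is, however, the best power in Lemma 2. For this example, $|B_a-B_b|\ge cN/\xi^3$ when $\xi\ge CN^{1/3}$, so $\|B_a-B_b\|^2\ge cN^{1/3}$. On the other hand,
\[
\|B_a-B_b\|\le\|B_a\Theta_a-B_b\Theta_b\|+\|1-\Theta_a\|+\|1-\Theta_b\|\,.
\]
By Lemma 1, auxiliary solitons that make the first term on the right small must carry energy at least $cN^{1/3}$.

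In conclusion, we have found the leading behaviour of the minimal action between any two soliton patterns of the form (\ref{patterns}) in a long line with anomalous dispersion. When $\ln L\ll N^{2/3}$, the energy bound cannot be improved by any term proportional to the number of pulses. The product law of Ref.~\cite{TVT}, which was derived at weak nonlinearity, therefore has no extension to this regime. The results concern the exponent as $Q\to0$ with unrestricted noise bandwidth. The constant $C_0$ is large and has not been optimized, so they are not estimates of error rates in existing lines.

\end{document}
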